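\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Limits of Fixed Lyapunov Functions for Large, Uncertain Systems with Gaussian Process Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to learn the region of attraction (ROA) of an uncertain system is to fix a Lyapunov function, model the unknown dynamics as a Gaussian process, and enlarge a certified level set as data arrive. The outcome depends on the Lyapunov function. In this paper, we determine the best outcome over all Lyapunov functions when the state dimension $q$ is large. We consider a uniformly damped linear model and the product of a linear kernel with a Mat\'ern or squared exponential kernel. There is a critical radius $r_*$, given by the ground-state energy of a spherical spin glass. The function $\|x\|^2$ certifies every smaller ball without any data. Of a larger sphere, no fixed Lyapunov function certifies more than an exponentially small fraction, even with unlimited data, although the true ROA contains almost all of it. To pass $r_*$, the Lyapunov function itself has to be learned, and order $q$ measurements are necessary and sufficient. For the squared exponential factor, reaching a large radius $r$ takes $q^{(1+o(1))r^2}$ measurements.
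\end{abstract}

\section{Introduction}

The region of attraction (ROA) of an equilibrium describes the disturbances from which a controlled system recovers. Berkenkamp, Moriconi, Schoellig, and Krause~\cite{source} showed how to learn a part of it safely when the model is inaccurate. They describe the model error by a Gaussian process (GP), fix a Lyapunov function $V$ in advance, and use experiments to find the largest level set on which $V$ decreases. In their example, the prior model is linear, $V$ is its quadratic Lyapunov function, and the error is modeled as a sample from a GP whose kernel is the product of a linear and a Mat\'ern kernel.

That choice of $V$ ignores the kernel. In this paper, we ask how much is gained by the best possible choice, made with full knowledge of the prior and without restrictions on its form. For uniformly damped systems with many states, we show that asymptotically nothing is gained, and we compute the radius at which all fixed Lyapunov functions stop. We then ask how many measurements it takes to learn a Lyapunov function that goes further.

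\textit{Related work:}
The method of~\cite{source} was extended to policy optimization in~\cite{saferl}. Later methods adapt the Lyapunov function by means of neural networks~\cite{richards}, sum-of-squares programs~\cite{devonport}, or robust optimization over a data set~\cite{tacchi}. Generalization bounds for learned certificates are given in~\cite{boffi}, which names lower bounds as an open problem, and minimax bounds for Lyapunov-based control appear in~\cite{makin}. To our knowledge, the best region that an unrestricted Lyapunov function can certify under a GP prior has not been determined. Worst-case theory suggests that complicated functions should help: for switched linear systems, no bounded polynomial degree suffices~\cite{mason}.

Large random systems have been studied since the work of May~\cite{may}. In the linear case, the range in which $\|x\|^2$ decreases is smaller than the range of stability by a factor $\sqrt2$~\cite{tang}. For nonlinear Gaussian fields, \cite{fk,ffi} count equilibria. The closest setting to ours is~\cite{ffi}, which finds a ball around the origin that contains no other equilibrium and leaves its relation to the ROA open.

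We take the ground-state energy of spherical spin glasses from~\cite{cs,chensen,jt}. We also use the idea, developed for kernel regression with random designs in~\cite{ghorbani}, that about $q^p$ samples reveal only the components of degree at most $p$.

\textit{Our contribution:}
We identify the radius $r_*$ that fixed Lyapunov functions can reach and show that the true ROA extends far beyond it (Theorem~\ref{thm:main}). The main step is a converse that holds for every continuously differentiable function, with no bounds on its complexity or derivatives. It remains true if the function is chosen after a small multiple of $q$ adaptive measurements, while a large multiple of $q$ suffices to pass $r_*$ (Theorem~\ref{thm:linear}). For the squared exponential factor, we find the leading order of the exponent in the number of measurements needed for a large radius (Theorems~\ref{thm:lower} and~\ref{thm:upper}) and give $r_*$ explicitly (Proposition~\ref{prop:explicit}).

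\section{Problem Statement}

We consider the closed-loop system
\begin{equation}
\dot x=F(x)=Ax+g(x),\qquad x\in\R^q,
\label{eq:system}
\end{equation}
where $A$ is known and $g$ is unknown. The ROA $\mathcal A$ is the set of states whose trajectories converge to the origin. We write $\Ball_r$ for the closed Euclidean ball of radius $r$, $\Sph$ for the unit sphere, and $\mu$ for the uniform probability measure on $\Sph$. Matrix norms are operator norms.

\begin{assumption}
\label{as:model}
The prior model satisfies $\|A\|\le K$ and $\ip{x}{Ax}\le-\|x\|^2$ for all $x$.
\end{assumption}

Thus $\|x\|^2$ is a Lyapunov function of the prior model. We call the model \emph{uniformly damped} if equality holds, that is, if $A=-I+\Omega$ with $\Omega$ skew-symmetric. This describes modes with arbitrary bounded frequencies and a common decay rate.

\begin{assumption}
\label{as:prior}
The coordinates of $g$ are independent, centered GPs with covariance $k/q$, where
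\[
k(x,x')=\sigma^2\ip{x}{x'}\,\kappa(\|x-x'\|),\quad
\kappa(d)=\Ex\, e^{-\lambda d^2/2}.
\]
Here $0<\sigma<1/\sqrt2$, and $\lambda$ is a positive random variable with $\Ex\lambda^2<\infty$.
\end{assumption}

The choice $\lambda=1$ gives the squared exponential factor with unit length scale. Inverse gamma laws give the Mat\'ern factors of smoothness greater than two. Since $\Ex\|g(x)\|^2=\sigma^2\|x\|^2$, the number $\sigma$ is the size of the model error relative to the damping. As in the example of~\cite{source}, all probabilities include the draw of $g$.

\begin{assumption}
A measurement at $x$ returns $g(x)+\omega$, with independent noise $\omega\sim\mathcal N(0,\sigma_\omega^2I/q)$ and $\sigma_\omega\ge0$.
\end{assumption}

A \emph{candidate} is a $C^1$, positive-definite function $V$ with bounded level sets $\cV(c)=\{x\mid V(x)\le c\}$. A level set is \emph{valid} if $\dot V=\ip{\nabla V}{F}<0$ on $\cV(c)\setminus\{0\}$. The union $\cS(V)$ of the valid level sets lies in $\mathcal A$~\cite{khalil}. It is defined through the true dynamics, so it contains everything that the method of~\cite{source} can correctly certify with $V$, however many experiments are run.

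A \emph{learner with $n$ measurements} chooses $n$ states adaptively, possibly at random, and then returns a candidate $V$. All its rules are measurable. A fixed Lyapunov function is the case $n=0$. We measure a set $\cS$ by its \emph{coverage},
\[
m_r(\cS)=\mu\{u\in\Sph\mid ru\in\cS\},
\]
the fraction of disturbances of size $r$ that it contains. The goal is to determine how large $m_r(\cS(V))$ can be. Our lower bounds allow unsafe and noise-free measurements, while our learners only measure inside the ROA, with high probability.

The numbers $K,\sigma,\sigma_\omega$, the law of $\lambda$, and all radii stay fixed as $q\to\infty$. Constants never depend on $q$, on $A$, or on the learner. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-\beta q}$ for a constant $\beta>0$ and all large $q$.

\section{Gaussian Processes in Many Dimensions}

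We use the following standard facts~\cite{lt}. If $Y$ is the maximum of a Gaussian process with arbitrary means and variances at most $\sigma^2/q$, then for $t>0$,
\begin{equation}
\Prob\big(\pm(Y-\Ex Y)\ge t\big)\le e^{-qt^2/(2\sigma^2)}.
\label{eq:conc}
\end{equation}
If $X_1,\dots,X_N$ are centered and jointly Gaussian, and their differences have standard deviation at least $d$, then Sudakov's inequality gives
\begin{equation}
\Ex\max_iX_i\ge c_S\,d\sqrt{\log N}
\label{eq:sud}
\end{equation}
with a universal constant $c_S>0$. We obtain separated points from the elementary bound
\begin{equation}
\mu\{u\mid|\ip{u}{u_0}|\ge t\}\le(1-t^2)^{(q-1)/2}
\label{eq:cap}
\end{equation}
for $u_0\in\Sph$ and $t\in[0,1]$. Lastly, given adaptively chosen measurements, $g$ has the usual GP posterior~\cite{rw}, as if the measured states had been fixed.

We can write $g(x)=G(x)x$, where the entries of the matrix $G$ are independent GPs with covariance $\sigma^2\kappa/q$. A random field in $\R^q$ has \emph{feature map} $\Psi$ if its coordinates are independent, centered GPs with covariance $\ip{\Psi(\theta)}{\Psi(\theta')}/q$.

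\begin{lemma}
\label{lem:reg}
Let $R\ge1$.

(i) If a field $w$ on a subset of $\Ball_R\times\Sph\times\Sph$ has a $b$-Lipschitz feature map of norm at most $a$, then w.o.p.\ $\sup\|w\|\le Ca\sqrt{\log(2+bR/a)}$, with $C$ universal.

(ii) There is $L_R=O(R\sqrt{\log(2+R)})$, $L_R\ge K$, such that w.o.p.\ $\|G\|\le L_R$ on $\Ball_R$, and $G$, $g$, and $F$ are $L_R$-Lipschitz there. The same Lipschitz bound holds if $g$ is replaced by a field with kernel $k'$, where $k-k'$ is positive semidefinite.
\end{lemma}
\begin{proof}
The process $\sqrt q\,\ip{v}{w(\theta)}$, $v\in\Sph$, has canonical diameter at most $2a$. Its covering number at scale $\epsilon$ is at most $(1+C(a+bR)/\epsilon)^{4q}$. Dudley's inequality~\cite{lt} and~\eqref{eq:conc} give (i).

The kernel $\kappa$ has the feature map $\varphi(x)=e^{i\sqrt\lambda\ip{Z}{x}}$, with $Z$ standard normal. Its first and second directional derivatives have norms at most $(\Ex\lambda)^{1/2}$ and $(3\Ex\lambda^2)^{1/2}$. For (ii), apply (i) to $\sigma\varphi(x)\otimes u$, to $\sigma D\varphi(x)v\otimes u$, and to $D\Phi(x)v$, where $\Phi(x)=\sigma\varphi(x)\otimes x$. A feature map of $k'$ is obtained by composing $\Phi$ with a linear contraction, which preserves these bounds.
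\end{proof}

The radial part of the model error at the state $\rho u$ is
\[
H_\rho(u)=\ip{u}{G(\rho u)u},\qquad u\in\Sph .
\]
By Assumption~\ref{as:model},
\begin{equation}
\ip{\rho u}{F(\rho u)}\le\rho^2\,(H_\rho(u)-1).
\label{eq:radial}
\end{equation}
The covariance of $H_\rho$ is $\xi_\rho(\ip{u}{u'})/q$, where
\[
\xi_\rho(t)=\sigma^2t^2\,\Ex\, e^{-\lambda\rho^2(1-t)}.
\]
This power series has nonnegative coefficients, so $H_\rho$ is the Hamiltonian of a spherical spin glass. Its maximum is known.

\begin{lemma}
\label{lem:gs}
Let $\xi(t)=\sum_{j\ge2}a_jt^j$ with $a_j\ge0$ and $0<\xi''(1)<\infty$. A centered GP $H$ on $\Sph$ with covariance $\xi(\ip{u}{u'})/q$ satisfies $\lim_{q\to\infty}\Ex\max H=\inf_\phi\cQ_\xi(\phi)$, where
\[
\cQ_\xi(\phi)=\frac12\int_0^1\Big(\xi''(t)\phi(t)+\frac1{\phi(t)}\Big)dt
\]
and $\phi$ ranges over the continuous, positive, nonincreasing, concave functions on $[0,1]$.
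\end{lemma}
\begin{proof}
For polynomial $\xi$, this is the ground-state formula of~\cite{chensen,jt}. In general, split $\xi=\xi^{(1)}+\xi^{(2)}$ into a polynomial and a tail whose derivative at $1$ is a small number $\epsilon$. Since $\xi^{(2)}(1)-\xi^{(2)}(t)\le\epsilon(1-t)$, the Sudakov--Fernique comparison with a linear process shows that the tail changes $\Ex\max H$ by at most $\sqrt\epsilon$. Since $(1-t)\phi(0)\le\phi(t)\le\phi(0)$, it changes $\int\xi''\phi$ by a factor of at most $1+\epsilon/\xi^{(1)}(1)$. Let $\epsilon\to0$.
\end{proof}

We define $E(\rho)=\inf_\phi\cQ_{\xi_\rho}(\phi)$.

\begin{lemma}
\label{lem:E}
The function $E$ is $L_R$-Lipschitz on $[0,R]$, strictly increasing, and unbounded, with $E(0)=\sqrt2\sigma$. For all $r,\epsilon>0$, w.o.p.\ $H_\rho(u)\le E(r)+\epsilon$ for all $\rho\le r$ and $u\in\Sph$.
\end{lemma}
\begin{proof}
The value $E(0)$ follows from $\xi_0''=2\sigma^2$. By~\eqref{eq:conc}, $\max H_\rho$ concentrates at $E(\rho)$, so Lemma~\ref{lem:reg} gives the Lipschitz bound. Choose $d$ with $\kappa(d)\le1/2$. For $\rho>d$, \eqref{eq:cap} provides at least $(\rho/d)^{q-1}$ directions at mutual distance at least $d/\rho$. Then~\eqref{eq:sud} gives $E(\rho)\ge c_S\sigma\sqrt{\log(\rho/d)}$.

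Every admissible $\phi$ can be written as $\phi(t)=\phi(1)+\int_{[0,1)}(1-\max\{s,t\})\,dm(s)$ with a measure $m\ge0$. Hence
\[
\int_0^1\xi''\phi=\xi'(1)\phi(1)+\int(\xi(1)-\xi(s))\,dm(s).
\]
Let $\rho<\rho'$. The difference $\xi_\rho-\xi_{\rho'}$ is positive on $(0,1)$ and has a simple zero at $1$. Therefore $\cQ_{\xi_{\rho'}}(\phi)-\cQ_{\xi_\rho}(\phi)$ is at least a positive constant times
\[
D=\phi(1)+\int_{[1/2,1)}(1-s)\,dm(s).
\]
If $\cQ_{\xi_{\rho'}}(\phi)\le E(\rho')+1$, then $m([0,1/2))$ and $\int1/\phi$ are at most a constant $C$. Since $\phi(t)\le D+C(1-t)$, this bounds $D$ away from zero. Thus $E(\rho)<E(\rho')$. The last claim follows from~\eqref{eq:conc} on a finite grid of radii and Lemma~\ref{lem:reg}.
\end{proof}

As $\sqrt2\sigma<1$, there is a unique $r_*\in(0,\infty)$ with
\begin{equation}
E(r_*)=1.
\label{eq:rstar}
\end{equation}

\section{Fixed Lyapunov Functions}

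In this section, we show that $r_*$ is the limit for all fixed Lyapunov functions. The reason is visible in every dimension. At a state where the field points outward, another candidate can only decrease by using the tangential part of the field. It cannot know the sign of that part in advance.

\begin{proposition}
\label{prop:two}
Let $A=-I$, $q\ge1$, and $\delta\le1/2$. If a fixed candidate has $\dot V<0$ on $\Ball_r\setminus\{0\}$ with probability at least $1-\delta$, then so does $\|x\|^2$ with probability at least $1-2\delta$.
\end{proposition}
\begin{proof}
We have $\ip{\nabla V(x)}{x}\ge0$ on $\Ball_r$, since otherwise the Gaussian variable $\dot V(x)$ has a positive mean. Fix a field $F$ for which $\|x\|^2$ fails. Then $F(x_0)=Mx_0+z$ with $M\ge0$ and $z\perp x_0$ at some $x_0\in\Ball_r\setminus\{0\}$. Let $O$ be a uniformly random orthogonal matrix. For the field $OF(O^\T\cdot)$, we have $\dot V(Ox_0)\ge\ip{\nabla V(Ox_0)}{Oz}$. The pairs $(Ox_0,\pm Oz)$ have the same law, so $V$ fails for this field with probability at least $1/2$. The prior is invariant under $O$, and averaging over $F$ proves the claim.
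\end{proof}

This does not yet cover level sets that contain only a part of a sphere, small success probabilities, oscillating models, or data. For these, we first remove the dependence of the level on $g$.

\begin{lemma}
\label{lem:level}
For a candidate $V$, $r>0$, and $\eta\in(0,1)$, let $c_0$ be the least $c$ with $m_r(\cV(c))\ge\eta$, and let $U=\{u\in\Sph\mid V(ru)\le c_0\}$. If $m_r(\cS(V))>\eta$, then for all $u\in U$ the unit vector $\nu(u)=\nabla V(ru)/\|\nabla V(ru)\|$ exists and
\begin{equation}
\ip{\nu(u)}{F(ru)}<0.
\label{eq:inward}
\end{equation}
\end{lemma}
\begin{proof}
The valid level sets are nested, so one of them has coverage above $\eta$. It contains $\cV(c_0)$.
\end{proof}

The set $U$ and the map $\nu$ depend only on $V$. When bounding the probability that $m_r(\cS(V))>\eta$, we may assume that $\nu$ exists on $U$. The next lemma shows that a large family of prescribed normals is violated by a constant margin.

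\begin{lemma}
\label{lem:key}
Let $E(r)>1$ and $h(u)=g(ru)/r$. There are $\gamma,\beta_0>0$ such that the following holds for large $q$. Let $W$ be a subspace of dimension at least $(1-\beta_0)q$, with unit sphere $\Sph_W$. Let $\cP\subset\Sph_W\times\Sph$ be a deterministic compact set whose projection onto $\Sph_W$ has uniform measure at least $e^{-\beta_0q}$. Then
\[
Y=\max_{(w,\nu)\in\cP}\ip{\nu}{h(w)-w}
\]
satisfies $\Prob(Y\le\gamma)\le e^{-\beta_0q}$.
\end{lemma}
\begin{proof}
Set $a=c_S\sigma/6$, $\Delta=\min\{1,(E(r)-1)/2\}$, and $\gamma=a\Delta/4$. Choose $\beta_0\le\min\{1/100,\gamma^2/(2\sigma^2)\}$ with $\sqrt{1-\beta_0}\,E(r)>1+\Delta$. By~\eqref{eq:conc}, it suffices to show $\Ex Y\ge2\gamma$. Let $\cP_1$ and $\cP_2$ be the parts of $\cP$ where $\ip{\nu}{w}\le a$ and $\ip{\nu}{w}\ge a$. One of them has a projection of measure at least $e^{-\beta_0q}/2$.

Suppose that it is $\cP_1$. By~\eqref{eq:cap} in $W$, a maximal family of pairs in $\cP_1$ with $|\ip{w}{w'}|\le1/2$ has at least $e^{q/9}$ members. The variables $\ip{\nu}{h(w)}$ in this family have variance $\sigma^2/q$ and correlations
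\[
\ip{\nu}{\nu'}\ip{w}{w'}\kappa(r\|w-w'\|)\le1/2.
\]
Hence~\eqref{eq:sud} gives $\Ex Y\ge c_S\sigma/3-a=a\ge2\gamma$.

Suppose that it is $\cP_2$. Let $M$ be the maximum of $H_r$ on $\Sph_W$. Lemma~\ref{lem:gs}, applied in $W$, gives $\Ex M\ge\sqrt{1-\beta_0}\,E(r)-o(1)$. So $M\ge1+\Delta$ with probability at least $1/2$. Fix such a field and a maximizer $w_0$, and write $h(w_0)=Mw_0+z$ with $z\perp w_0$.

Let $O$ be uniform in the group of orthogonal maps of $\R^q$ that preserve $W$. Then $Ow_0$ is uniform on $\Sph_W$. The group contains the map that fixes $w_0$ and negates $w_0^\perp$, so the pairs $(Ow_0,\pm Oz)$ have the same law. Consequently, with probability at least $e^{-\beta_0q}/4$ there is a pair $(Ow_0,\nu)\in\cP_2$ with $\ip{\nu}{Oz}\ge0$. For the field $Oh(O^\T\cdot)$, this pair has the value
\[
(M-1)\ip{\nu}{Ow_0}+\ip{\nu}{Oz}\ge a\Delta=4\gamma.
\]
The law of $h$ is invariant under $O$. Therefore $\Prob(Y\ge4\gamma)\ge e^{-\beta_0q}/8$. If $\Ex Y<2\gamma$, then~\eqref{eq:conc} bounds this probability by $e^{-4\beta_0q}$, which is impossible for large $q$.
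\end{proof}

The states that violate the Lyapunov condition are rare, and most trajectories do not meet them. We show this by sequential Gaussian conditioning, as in~\cite{bolthausen}.

\begin{lemma}
\label{lem:typical}
Let $r,T,\epsilon>0$. W.o.p., all but an exponentially small fraction of the initial states of norm $r$ satisfy
\begin{equation}
\|x(t)\|\le re^{-t/4}+\epsilon\quad\text{for all }t\in[0,T].
\label{eq:typical}
\end{equation}
\end{lemma}
\begin{proof}
Fix $x_0$ and consider the Euler steps $x_{j+1}=x_j+\tau F(x_j)$ for $j\le T/\tau$, with a small constant $\tau$. Revealing the values $g(x_j)$ in order gives $g(x_j)=\sum_{i\le j}c_{ji}\zeta_i$. Here the innovations $\zeta_i$ are independent $\mathcal N(0,I/q)$ vectors, and $(c_{ji})$ is a Cholesky factor of the kernel matrix, so $\sum_ic_{ji}^2=\sigma^2\|x_j\|^2$. The matrix with columns $\zeta_i$ has a bounded number of columns, hence norm at most $1.01$ w.o.p. Then $\|g(x_j)\|\le0.72\|x_j\|$. Since $\|I+\tau A\|\le1-\tau+\tau^2K^2/2$, we get $\|x_{j+1}\|\le(1-\tau/4)\|x_j\|$ for small $\tau$. By Lemma~\ref{lem:reg} on $\Ball_{r+1}$, the Euler error is $O(\tau)$, uniformly in $q$. Thus~\eqref{eq:typical} holds w.o.p., uniformly in $x_0$. Fubini's theorem and Markov's inequality finish the proof.
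\end{proof}

We can now compare what is true with what can be certified.

\begin{theorem}
\label{thm:main}
Let $r>0$, and let $r_*$ be given by~\eqref{eq:rstar}. There is $\beta>0$ such that each of the following holds w.o.p.

(i) If $r<r_*$, then $\Ball_r$ is a valid level set of $\|x\|^2$.

(ii) The true ROA satisfies $m_r(\mathcal A)\ge1-e^{-\beta q}$.

(iii) If $r>r_*$ and the model is uniformly damped, then the output $V$ of any given learner with at most $\beta q$ measurements satisfies $m_r(\cS(V))\le e^{-\beta q}$.
\end{theorem}
\begin{proof}
Part (i) follows from~\eqref{eq:radial} and Lemma~\ref{lem:E}. For (ii), Lemma~\ref{lem:typical} brings almost all states into $\Ball_{r_*/2}$, which lies in $\mathcal A$ by (i).

For (iii), take $\gamma,\beta_0$ from Lemma~\ref{lem:key}, and let $L=L_{r+1}$ and $\epsilon=\gamma/(2L+3)$. Take $U$ and $\nu$ from Lemma~\ref{lem:level} with $\eta=e^{-\beta q}$, where $\beta$ is chosen below.

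We first remove the oscillation. Round the frequencies of $\Omega$ toward zero to multiples of $\epsilon$. This gives a skew-symmetric $\Omega'$ with $\|\Omega-\Omega'\|\le\epsilon$ and $\|\Omega'\|\le K$, whose flow has period $2\pi/\epsilon$. Let
\[
U_0=\{v\in U\mid\ip{\nu(v)}{\Omega'v}=0\}.
\]
Every orbit of $e^{t\Omega'}$ that meets $U$ also meets $U_0$, namely where $V(r\,\cdot)$ is smallest on the orbit. Let $U_1$ be the closed $\epsilon$-neighborhood of $U_0$ in $\Sph$. Then $J=\lceil2\pi K/\epsilon^2\rceil$ rotated copies of $U_1$ cover $U$, so $\mu(U_1)\ge\eta/J$.

Next, we remove the data. Let $W$ be the orthogonal complement of the measured states $x_i$. Since $k(x,x_i)=0$ for $x\in W$, the posterior law of $g$ on $W$ is its prior law. For uniform $u\in\Sph$, the normalized projection $w(u)$ onto $W$ is uniform on $\Sph_W$. The distance from $u$ to $W$ has mean at most $\sqrt\beta$. If $\beta\le\epsilon^2/16$, concentration on the sphere gives $\|u-w(u)\|\le\epsilon$ outside a set of measure $e^{-\beta_1q}$, where $\beta_1>0$ depends only on $\epsilon$. Define
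\[
\cP=\{(w,\nu(v))\mid w\in\Sph_W,\ v\in U_0,\ \|w-v\|\le2\epsilon\}.
\]
Its projection has measure at least $\eta/J-e^{-\beta_1q}$. This exceeds $e^{-\beta_0q}$ for large $q$ if also $\beta<\min\{\beta_0,\beta_1\}$. Given the data and the learner's randomness, $W$ and $\cP$ are deterministic. By Lemma~\ref{lem:key}, $Y>\gamma$ w.o.p.

Finally, suppose that $m_r(\cS(V))>\eta$. For $v\in U_0$, \eqref{eq:inward} gives $\ip{\nu(v)}{h(v)-v}<\epsilon$. As $h$ is $L$-Lipschitz w.o.p., it follows that $Y\le\epsilon+2\epsilon(L+1)=\gamma$, a contradiction.
\end{proof}

Part (iii) lets the level be chosen with perfect knowledge of the dynamics. Thus, once $V$ is fixed, no amount of exploration reaches a larger radius than the prior alone guarantees in (i). By a union bound, the same holds for the best member, in hindsight, of any fixed list of $e^{o(q)}$ candidates.

\section{Learned Lyapunov Functions}

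In the previous section, data served mainly to choose the level. We now use them to choose $V$. The linear budget in Theorem~\ref{thm:main} has the right order.

\begin{theorem}
\label{thm:linear}
There are $r>r_*$ and a learner with $O(q)$ measurements, all in $\Ball_{r_*/2}$, whose output is a quadratic function $V$ with $m_r(\cS(V))\to1$ in probability.
\end{theorem}

The proof is given in the appendix. Large radii are much more expensive, under any model that satisfies Assumption~\ref{as:model}.

\begin{theorem}
\label{thm:lower}
Let $s>0$ satisfy $\Prob(\lambda>s)>0$. For every sufficiently large, fixed $r$, any learner with at most $q^{sr^2}$ measurements has $m_r(\cS(V))\to0$ in probability.
\end{theorem}
\begin{proof}
Let $p=\lceil sr^2\rceil$, and let $x_1,\dots,x_n$ be the measured states, so that $n\le q^p$. Expanding $e^{\lambda\ip{x}{x'}}$ shows that $g$ has the feature map $\sigma\bigoplus_{j\ge1}b_j(\|x\|)\otimes x^{\otimes j}$, where
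\[
b_j(\rho)=e^{-\lambda\rho^2/2}\big(\lambda^{j-1}/(j-1)!\big)^{1/2}
\]
is viewed as a square integrable function of $\lambda$. For $h(u)=g(ru)/r$, degree $j$ has the weight $\pi_j=r^{2j-2}\,\Ex\, b_j(r)^2$. This is the probability that a Poisson variable with random mean $\lambda r^2$ equals $j-1$. Set $\theta=\Prob(\lambda>s)/2$. For large $r$, there is therefore a finite $p'$ with $\sum_{p<j\le p'}\pi_j\ge\theta$.

Let $\Pi_j$ be the orthogonal projection onto the span of $x_1^{\otimes j},\dots,x_n^{\otimes j}$. For uniform $u\in\Sph$, split $u^{\otimes j}$ into its entries with distinct indices and the rest. The second moment operator of the first part has norm at most $j!\,q^{-j}$. The rest has mean squared norm at most $\binom j2\Ex\sum_iu_i^4\le3j^2/q$. Hence, for any data and $j>p$,
\[
\int\|\Pi_ju^{\otimes j}\|^2d\mu\le2n\,j!\,q^{-j}+6j^2/q\to0.
\]
Let $\bar h$ be the posterior mean of $h$. By Jensen's inequality, $\Ex(\|\bar h(u)\|-\sigma)_+\le\Ex(\|h(u)\|-\sigma)_+\to0$, uniformly in $u$. Call $u$ \emph{good} if $\|\bar h(u)\|\le1$ and $\|\Pi_ju^{\otimes j}\|\le1/4$ for $p<j\le p'$. The measure of the good directions tends to one in probability.

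Fix $\eta\in(0,1)$ and take $U,\nu$ from Lemma~\ref{lem:level}. Condition on data for which the good directions in $U$ have measure at least $\eta/2$. Among them, take a maximal family with $|\ip{u}{u'}|\le2^{-1/p}$. By~\eqref{eq:cap}, it has at least $(\eta/2)(p/2)^{(q-1)/2}$ members. For two members and $p<j\le p'$, the tensors $\nu(u)\otimes u^{\otimes j}$ and $\nu(u')\otimes u'^{\otimes j}$ are at distance at least $1$. After applying $I\otimes(I-\Pi_j)$, their distance is at least $1/2$.

Consider $X_u=\ip{\nu(u)}{Au+h(u)}$ on this family. Feature components orthogonal to all measured features keep their prior variance. So the differences $X_u-X_{u'}$ have posterior variance at least $\sigma^2\theta/(4q)$. The posterior means are at least $-K-1$. By~\eqref{eq:sud}, for large $q$ the posterior mean of $\max_uX_u$ is at least
\[
\tfrac14c_S\sigma\sqrt{\theta\log(p/2)}-K-1.
\]
This exceeds $1$ for large $r$, independently of $\eta$. By~\eqref{eq:conc}, the posterior probability of~\eqref{eq:inward} tends to zero.
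\end{proof}

For a Mat\'ern factor, every $s$ is allowed, so the exponent grows faster than $r^2$. For the squared exponential factor, every $s<1$ is allowed. We now show that this constant is optimal. The first step is to learn the dynamics from states near the origin.

\begin{lemma}
\label{lem:estimate}
Let $\lambda=1$ and $s>1$. There is $b>0$ such that the following holds for every sufficiently large, fixed $r$ and $R=r+3$. For large $q$, at most $q^{sr^2}$ measurements in $\Ball_{r_*/2}$ yield a smooth, globally Lipschitz field $\hat F$ with $\hat F(0)=0$. On $\Ball_R$, it is w.o.p.\ $3L_R$-Lipschitz and satisfies $\|\hat F-F\|\le e^{-br^2}$.
\end{lemma}
\begin{proof}
Choose $s'\in(1,s)$ and $p=\lceil s'r^2\rceil$. We have $g(x)=e^{-\|x\|^2/2}\tilde g(x)$ with $\tilde g(x)=\sum_{|\alpha|\ge1}\zeta_\alpha x^\alpha$. The coefficients are independent, and $\zeta_\alpha\sim\mathcal N(0,\sigma^2|\alpha|I/(q\,\alpha!))$.

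The part of $g$ with $|\alpha|>p$ has a feature map of squared norm $\sigma^2\|x\|^2\,\Prob(\mathrm{Poisson}(\|x\|^2)\ge p)$. On $\Ball_R$, this is at most $e^{-4br^2}$ for some $b=b(s')>0$ and large $r$. The map is a projection of the feature map of $g$, hence $O(R)$-Lipschitz. By Lemma~\ref{lem:reg}(i), this part is w.o.p.\ at most $e^{-br^2}/2$ on $\Ball_R$.

For $1\le|\alpha|\le p$, estimate $\zeta_\alpha$ by the forward difference of $\tilde g$ at the origin of order $\alpha$ and step $\tau$, divided by $\alpha!\,\tau^{|\alpha|}$. Obtain each of the at most $2^p$ values from the average of $N$ fresh measurements. This difference involves only monomials with the same support as $\alpha$. The errors are therefore centered Gaussian, and independent across supports and output coordinates. After multiplication by $\sqrt q$, the law of each block of errors depends only on the size of the support, and not on $q$.

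Given $\epsilon\in(0,1)$, we can thus choose $\tau\le r_*/(2p)$ small and then $N$ large, both independently of $q$, so that the covariance of the errors is at most $\epsilon^2$ times that of the coefficients. By Lemma~\ref{lem:reg}(ii), the resulting error field is w.o.p.\ $\epsilon L_R$-Lipschitz on $\Ball_R$. It vanishes at the origin, so it is at most $e^{-br^2}/2$ for small $\epsilon$. Take
\[
\hat F(x)=Ax+e^{-\|x\|^2/2}\textstyle\sum_{1\le|\alpha|\le p}\hat\zeta_\alpha x^\alpha.
\]
Lemma~\ref{lem:reg}(ii) also applies to the part of $g$ with $|\alpha|\le p$, which gives the Lipschitz bound. The number of measurements is $O(q^p)$, and $p<sr^2$ for large $r$.
\end{proof}

A trajectory integral, as in the classical converse theorems~\cite{khalil}, turns this estimate into a Lyapunov function.

\begin{theorem}
\label{thm:upper}
Let $\lambda=1$ and $s>1$. For every sufficiently large, fixed $r$, there is a learner with at most $q^{sr^2}$ measurements, all in $\Ball_{r_*/2}$, for which $m_r(\cS(V))\to1$ in probability.
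\end{theorem}
\begin{proof}
Take $\hat F$ from Lemma~\ref{lem:estimate}, with flow $\hat x(t;x)$. Write $L=3L_R$, $\delta=e^{-br^2}$, and $r_0=r_*/2$. By~\eqref{eq:radial} and Lemma~\ref{lem:E}, w.o.p.\ $\ip{x}{F(x)}\le-d\|x\|^2$ on $\Ball_{r_0}$, where $d=(1-E(r_0))/2$. For large $r$, we have $\delta\le dr_0/4$. The flow of $\hat F$ then leaves $\Ball_{r_0}$ and $\Ball_{r_0/2}$ forward invariant, and takes the first into the second within time $T_0=2/d$. Set
\[
T_1=4\log(2r/r_0),\quad c=T_1+T_0+1,\quad T=c+1+T_0.
\]
Note that $LT=O(r\log^{3/2}r)=o(r^2)$ as $r\to\infty$.

Choose a smooth, nondecreasing $\psi$ that equals $0$ on $[0,r_0/2]$, $1$ on $[r_0,r+1]$, and $2cLR$ on $[r+2,\infty)$, with $\psi'$ bounded by a polynomial in $r$. The learner returns
\[
V(x)=V_1(x)+\frac{\|x\|^2}{4LR^2},\quad V_1(x)=\int_0^T\psi(\|\hat x(t;x)\|)\,dt.
\]

We first bound the coverage of $\cV(c)$. Let $\|x\|=r$, and let the true trajectory satisfy~\eqref{eq:typical} on $[0,T_1]$ with $\epsilon=\min\{1,r_0\}/4$. By Gronwall's inequality, $\hat x(t;x)$ stays within $\delta T_1e^{LT_1}\le\epsilon$ of it. So $\hat x$ remains in $\Ball_{r+1}$ and lies in $\Ball_{r_0}$ at time $T_1$. Hence $V(x)\le c$, and Lemma~\ref{lem:typical} gives $m_r(\cV(c))\to1$.

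It remains to show that $\cV(c)$ is valid. Let $V(x)\le c$. Then $\hat x$ enters $\Ball_{r_0}$ by time $c+1$, so $\psi(\|\hat x(T;x)\|)=0$. It never has norm $R$ or more. Otherwise, it would cross the shell between the radii $r+2$ and $r+3$ at speed at most $LR$, which contributes at least $2c$ to $V_1$. Therefore $\|\nabla V_1(x)\|\le T\|\psi'\|_\infty e^{LT}=e^{o(r^2)}$. Since $\ip{\nabla V_1(x)}{\hat F(x)}=-\psi(\|x\|)$,
\[
\dot V(x)\le-\psi(\|x\|)+e^{-br^2+o(r^2)}+\frac{\ip{x}{F(x)}}{2LR^2}.
\]
For $\|x\|\ge r_0$, the first term is at most $-1$ and the last is at most $1/2$. For $r_0/2\le\|x\|\le r_0$, the last term is at most $-dr_0^2/(8LR^2)$. In both cases, $\dot V(x)<0$ for large $r$. For $0<\|x\|<r_0/2$, the function $V_1$ vanishes near $x$, and $\dot V(x)<0$ as well.
\end{proof}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the sample complexity $q^{(1+o(1))r^2}$ for the squared exponential factor, where first $q\to\infty$ and then $r\to\infty$.

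\section{Discussion}

The lower bounds use the Lyapunov condition only on the sphere of radius $r$. They are unaffected if the learner is given an initial safe set inside that sphere. They are also not caused by conservative confidence intervals or by a discretization, since $\cS(V)$ is defined by the true $\dot V$.

The proof of Theorem~\ref{thm:main}(iii) needs only $E(r)>1$. If $\sigma>1/\sqrt2$, this holds for every $r>0$. Then no fixed candidate covers more than an exponentially small part of any given sphere, although for $A=-I$ the linearization remains stable up to May's threshold $\sigma=1$.

Our results have several limitations. Except for Proposition~\ref{prop:two}, they are asymptotic in $q$, and they concern samples from the prior rather than functions of bounded RKHS norm. They bound coverage and not volume, so a certified set may have thin parts beyond $r_*$. Uniform damping is needed only for Theorem~\ref{thm:main}(iii). For other models, Theorem~\ref{thm:lower} still shows that fixed candidates stop at a finite radius, but we do not determine it. We also do not determine the sample complexity at intermediate radii.

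\section{Example}

For the squared exponential factor, the critical radius reduces to a scalar problem. The proof uses the convexity of $(\xi'')^{-1/2}$, a known criterion for one-step replica symmetry breaking~\cite{talagrand}.

\begin{proposition}
\label{prop:explicit}
If $\lambda=1$, then
\begin{align}
E(\rho)^2&=\sigma^2\inf_{z>0}\,(2+\rho^2+z)\frac{\log(1+z)}{z},\label{eq:explicit}\\
r_*^2&=\sup_{z>0}\Big(\frac{z}{\sigma^2\log(1+z)}-z-2\Big).\notag
\end{align}
\end{proposition}
\begin{proof}
Write $\xi=\xi_\rho$. Positive affine functions have the form $b(1+z(1-t))$ with $b>0$ and $z>-1$. The minimum of $\cQ_\xi^2$ over $b$ is $\sigma^2(2+\rho^2+z)\log(1+z)/z$. This diverges as $z\to-1$ or $z\to\infty$. For $z<0$ it is at least its value at $z=0$, because there $(2+z)\log(1+z)/z\ge2$ and $\log(1+z)/z\ge1$. So there is a minimizer $\phi_0$ among all positive affine functions that has $z\ge0$, and it is admissible.

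By stationarity, $D=\xi''-\phi_0^{-2}$ integrates to zero against every affine function. The function
\[
\xi''(t)=\sigma^2e^{\rho^2(t-1)}(\rho^2t+2-\sqrt2)(\rho^2t+2+\sqrt2)
\]
is log-concave, so $(\xi'')^{-1/2}$ is convex. Hence $\{D\ge0\}$ is an interval, of positive length since $\int D=0$. For an admissible $\phi$, let $\ell$ be the affine function that agrees with $\phi$ at the ends of this interval. By concavity, $D(\phi-\ell)\ge0$ on $[0,1]$. Convexity of $y\mapsto1/y$ gives
\[
2\cQ_\xi(\phi)-2\cQ_\xi(\phi_0)\ge\int D(\phi-\phi_0)=\int D(\phi-\ell)\ge0.
\]
This proves~\eqref{eq:explicit}. Solving $E(\rho)<1$ for $\rho$ gives $r_*$.
\end{proof}

For $\sigma=0.6$, $0.5$, and $0.4$, the formula gives $r_*\approx1.03$, $2.17$, and $5.90$ length scales. With $\sigma=0.5$, for instance, a large, uniformly damped system recovers from almost every disturbance of size $3$. Any fixed Lyapunov function proves this for almost none of them.

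\section{Conclusion}

We determined the radius up to which a fixed Lyapunov function can certify the ROA of a large, uniformly damped system under a GP prior with a product kernel. The quadratic function of the prior model already attains this radius, and it does so without data. Measurements enlarge the radius only if they are used to change the Lyapunov function. A first improvement takes a number of measurements that is linear in the dimension, and the exponent grows at least quadratically with the radius.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:linear}}

The Jacobian at the origin predicts a part of the tangential field, which defeats the sign argument of Lemma~\ref{lem:key}. Write $G(0)=P+Q$ with $P$ symmetric and $Q$ skew-symmetric, and let
\[
N=PQ-QP.
\]
This matrix is symmetric and has trace zero. The matrices $P$ and $Q$ and the field $G(x)-\kappa(\|x\|)G(0)$ are independent. Hence $Q$ is independent of the pair $(P,F_0)$, where $F_0(x)=F(x)-\kappa(\|x\|)Qx$. The process $H=H_{r_*}$ is a function of $F_0$.

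Let $\kappa_*=\kappa(r_*)$, $L=L_{r_*+1}$, and $b=\sigma^4\kappa_*^2/64$. Fix $\eta>0$ with $\eta(K+L)\le b$ and $4Lr_*\eta\le b$. For a small $\Delta>0$, the critical directions are
\[
\cM=\{u\in\Sph\mid H(u)\ge1-\Delta\}.
\]
All claims below hold with probability tending to one. This includes $\|P\|,\|Q\|\le2$, $\operatorname{tr}P=o(q)$, and the bounds of Lemma~\ref{lem:reg}.

\textit{The matrix $P$ is positive on $\cM$.}
The process $H(u)-\kappa_*\ip{u}{Pu}$ is a spin glass with the function $\xi_{r_*}(t)-\sigma^2\kappa_*^2t^2$. Any $\phi$ with $\cQ_{\xi_{r_*}}(\phi)\le2$ has $\int\phi\ge(\int1/\phi)^{-1}\ge1/4$. By Lemma~\ref{lem:gs}, the maximum of this process is at most $1-\sigma^2\kappa_*^2/4+o(1)$. For $\Delta\le\sigma^2\kappa_*^2/10$, it follows that
\begin{equation}
\ip{u}{Pu}\ge\sigma^2\kappa_*/8\quad\text{on }\cM.
\label{eq:P}
\end{equation}

\textit{The set $\cM$ is small.}
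For an independent copy $H'$ of $H$, the maximum of $H+\sqrt\Delta H'$ tends to $\sqrt{1+\Delta}$. Hence $\max_\cM H'\le\frac32\sqrt\Delta+o(1)$. By~\eqref{eq:conc}, the conditional mean of $\max_\cM H'$ given $H$ is at most $2\sqrt\Delta$. The variance of $H'(u)-H'(u')$ is at least $\sigma^2\min_\pm\|u\pm u'\|^2/q$. By~\eqref{eq:sud}, for each fixed $\tau>0$ the set $\cM$ has a $\tau$-net with at most $2e^{C\Delta q/\tau^2}$ points, where $C$ does not depend on $\Delta$ or $\tau$.

\textit{The form $N$ decreases on $\cM$.}
Condition on $(P,F_0)$. We have
\[
\Ex Q^2=-\frac{\sigma^2(q-1)}{2q}I,\quad
\Ex\,QPQ=\frac{\sigma^2}{2q}\big(P-(\operatorname{tr}P)I\big).
\]
For fixed $u\in\cM$, the variable $\ip{u}{Nu}$ thus has mean zero. By~\eqref{eq:P}, the variable $\ip{Nu}{F(r_*u)}/r_*$ has mean
\[
-\tfrac12\sigma^2\kappa_*\ip{u}{Pu}+o(1)\le-4b+o(1).
\]
Both are polynomials of degree at most two in $Q$. On $\|Q\|\le2$, they are Lipschitz in $u$ and $Q$ with constants that do not depend on $q$ or $\Delta$. By Gaussian concentration, each is within $\eta/2$ of its mean w.o.p., with an exponent that does not depend on $\Delta$. Choose $\tau$ small, then $\Delta$ small, and take a union bound over the net. This gives, for all $u\in\cM$,
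\begin{equation}
|\ip{u}{Nu}|\le\eta,\qquad\ip{Nu}{F(r_*u)}/r_*\le-3b.
\label{eq:N}
\end{equation}

\textit{The learner.}
Estimate column $l$ of $G(0)$ by averaging $n_0$ measurements at $\tau_0e_l$ and dividing by $\tau_0$. The error matrix has independent, centered Gaussian entries of variance
\[
\big(2\sigma^2(1-\kappa(\tau_0))+\sigma_\omega^2/(n_0\tau_0^2)\big)/q.
\]
For a small constant $\tau_0\le r_*/2$ and a large constant $n_0$, its norm is below any prescribed constant. The matrix $\hat N$ formed from the estimate is then symmetric, has trace zero, and satisfies $\|\hat N-N\|\le\eta$. After these $n_0q$ measurements, the learner returns
\[
V(x)=\|x\|^2+\epsilon\ip{x}{\hat Nx},
\]
with a small constant $\epsilon$. We show that the level $c=r_*^2(1+\epsilon\eta)$ is valid. By~\eqref{eq:radial},
\[
\frac{\dot V(\rho u)}{2\rho^2}\le H_\rho(u)-1+\epsilon\ip{\hat Nu}{(A+G(\rho u))u}.
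\]
The inner product is bounded, and Lipschitz in $\rho$. By~\eqref{eq:N}, there is a constant $d\in(0,\min\{1,r_*\})$ such that, for $|\rho-r_*|\le d$, it is at most $-b$ on $\cM$ and $|H_\rho-H|\le\Delta/2$ on $\Sph$. For small $\epsilon$, we have $\cV(c)\subset\Ball_{r_*+d}$.

Let $\rho u\in\cV(c)\setminus\{0\}$. If $\rho\le r_*-d$, then $H_\rho(u)-1$ is below a negative constant by Lemma~\ref{lem:E}. If $|\rho-r_*|\le d$ and $u\notin\cM$, it is at most $-\Delta/2$. In both cases, $\dot V<0$ for small $\epsilon$. In the remaining case, \eqref{eq:N} gives $\rho^2(1-2\epsilon\eta)\le c$, so $\rho\le r_*(1+2\epsilon\eta)$ for small $\epsilon$. Lemma~\ref{lem:E} then yields
\[
H_\rho(u)-1\le2Lr_*\epsilon\eta+o(1)\le\epsilon b/2+o(1),
\]
and again $\dot V<0$.

Finally, for uniform $u\in\Sph$, the form $\ip{u}{\hat Nu}$ has mean zero and variance $O(1/q)$. Hence $m_r(\cV(c))\to1$ for $r^2=r_*^2(1+\epsilon\eta/2)$. \hfill$\square$

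\end{document}
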